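# Approximately Global Solutions of the Quartic Sub-problem in Third-Order Tensor Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Third-order adaptive regularization (AR3) computes its steps from a cubic polynomial plus the regularizer $\frac\sigma4\|s\|^4$. For general nonconvex data, the existing solvers for this sub-problem have only local guarantees. Zhu and Cartis asked for a method that provably approaches the global minimum.

We give a randomised method of this kind. Let $\Lambda$ be the spectral norm of the $n\times n^2$ unfolding of the tensor $T$, and let $r$ be the length of a global minimiser. For arbitrary data and any integer $k\ge1$, the method comes within $\Lambda r^3/\sqrt k+\epsilon$ of the global minimum with high probability. It uses $n^{O(k)}b^2$ real arithmetic operations, where $b$ is the number of bits of accuracy that $\epsilon$ represents. If at most $k$ Hessian eigenvalues at the minimiser lie below $\Lambda r/\sqrt k+\sigma r^2/n$, the error drops to $\epsilon$ at cost $(nb)^{O(k)}$. In particular, given $\kappa$ with $\Lambda\le\kappa\|T\|$, the tensor norm $\|T\|$ can be computed to $b$ bits in $(nb)^{O(\kappa^2)}$ operations. A smaller power of $\kappa$ would give a subexponential algorithm for maximum clique. The results are theoretical, and the constants are large.

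## 1. Motivation and Problem Set-up

For an objective that is bounded below and has a Lipschitz third derivative, AR3 reduces the gradient norm to $\epsilon$ within $O(\epsilon^{-4/3})$ evaluations [4, 7]. Each of its steps comes from a model

$$m_3(s)=f_0+g^Ts+\tfrac12H[s]^2+\tfrac16T[s]^3+\tfrac\sigma4\|s\|^4,\qquad s\in\mathbb R^n,\tag{1.1}$$

where $H$ and $T$ are symmetric and $\sigma>0$. We write $m_*=\min m_3$. Computing $m_*$ is NP-hard even when $g$ and $H$ vanish [18].

If $m_3$ is convex, a method of Nesterov converges linearly at a rate independent of the data [19]. For the nonconvex case, Zhu and Cartis [24] introduced Sequential Quadratic Optimization (SQO), which brackets $m_3$ between quartically regularized quadratics. Their Theorem 2 gives

$$m_3(s^{(i)})-m_*\le\big(m_3(0)-m_*\big)\big(1-(i+1)\hat c\,\epsilon^{4/3}\big),\tag{1.2}$$

with a problem-dependent $\hat c$, while the gradient norm exceeds $\epsilon$ and the Hessian has an eigenvalue below $-\epsilon$. These hypotheses fail near every local minimiser, so (1.2) cannot force the gap to become small. They left approximate global minimisation open.

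Later solvers for (1.1) also target approximate critical points [8, 9, 25]. He and Zhang [11] reach the exponent $4/3$ for that task, up to logarithms, using second derivatives only. Cartis and Zhu [9] give necessary conditions and sufficient conditions for global optimality, which agree in special regimes such as sufficiently strong regularization.

Global guarantees have mostly been studied for homogeneous forms on the sphere. Cubic forms can be maximised within a factor $O(\sqrt{n/\log n})$ in polynomial time [21], and within $O(\sqrt{n/k})$ in time $2^{O(k)}\mathrm{poly}(n)$ [12]. An additive error of any fixed fraction of the Frobenius norm $\|T\|_F$ is attainable in polynomial time [10]. For forms with nonnegative coefficients, Barak, Kelner and Steurer [3] obtain a fixed fraction of the spectral norm of a matrix representation in quasi-polynomial time.

Our error is measured by

$$\Lambda:=\max_{\|u\|=1}\|T[u]\|_F ,$$

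the largest singular value of the $n\times n^2$ unfolding of $T$. With $\|T\|:=\max_{\|u\|=1}\|T[u]\|=\max_{\|u\|=1}T[u]^3$, we have

$$\|T\|\le\Lambda\le\min\{\sqrt n\,\|T\|,\ \|T\|_F\}.$$

We obtain any fixed fraction of $\Lambda\|s_*\|^3$ in polynomial time, where $s_*$ is a global minimiser. This improves on a Frobenius-norm error by a factor of up to $\sqrt n$, needs no sign condition, and allows arbitrary $g$, $H$ and $\sigma$. Under an eigenvalue condition we also reach high accuracy. To our knowledge, both guarantees are new.

Throughout, $n\ge3$ and $T\ne0$. The case $T=0$ is classical [7, Ch. 8]. Unmarked norms are Euclidean or spectral, and eigenvalues are ordered increasingly. Arithmetic, comparisons, elementary functions and Gaussian samples have unit cost, and a symmetric eigendecomposition costs $O(n^3)$. We do not analyse rounding errors.

**Optimality conditions for the AR3 sub-problem:** We use the following known result. Its short proof is recalled in Appendix A.

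**Theorem 1** *([9, Lemma 2.1 and Remark 2.1]) Let $s_*\neq0$ be a global minimiser of $m_3$. Put $r=\|s_*\|$ and $G=H+T[s_*]+\sigma r^2I$. Then, for all $v$,*

$$m_3(s_*+v)-m_*=\tfrac12G[v]^2+\tfrac16T[v]^3+\tfrac\sigma4\big(\|s_*+v\|^2-r^2\big)^2.\tag{1.3}$$

*Moreover, $\lambda_2(G)\ge0$ and $\lambda_1(G)\ge-\frac23\Lambda r$.*

## 2. Minimising the AR3 Sub-problem via Gaussian Cell Optimization (GCO)

Guessing the vector $s_*$ takes exponentially many trials, but the matrix $T[s_*]$ can be guessed in spectral norm with polynomially many. A guess $Z$ defines the convex *cell*

$$\mathcal C=\{s:\ \|s\|\le R,\ \ \|T[s]-Z\|\le\delta\},\tag{2.1}$$

on which the cubic part of $m_3$ has an almost constant Hessian. We show that the cell containing $s_*$ can be handled by convex programs and a scalar search. The solution of such a program may be too short, and we lengthen it without any loss from the tensor term.

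Several ingredients are borrowed.

- The sampling argument is the standard proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [15, Sec. 3.3].
- Ma, Shi and Steurer [16] used Gaussian contractions controlled by unfoldings for tensor decomposition. Brandão and Harrow [5] used small nets to estimate operator norms.
- Ahmadi and Zhang [1] exploited the spectrahedral convexity region of a cubic.
- Our lower model adapts the convex reformulation of the cubic regularization sub-problem in [14]. Searching over a few nonconvex directions goes back at least to Vavasis [23].

### 2.1. Algorithm and Main Theorem

Set

$$\bar R=\max\big\{(12\|g\|/\sigma)^{1/3},\ (6\|H\|/\sigma)^{1/2},\ 2\Lambda/\sigma\big\}.$$

For a tolerance $\epsilon>0$, let $b$ be the least integer $b\ge2$ with $2^b\ge4\sigma\bar R^4/\epsilon$. The functions $F^{\rm c}_a$, $F^{\rm f}_a$ and the operations *lift* and *polish* are defined in Section 2.2. All nets are cubic grids.

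---

**Algorithm 1** Gaussian Cell Optimization (**GCO**)

**Initialization:** Choose $k$, $\epsilon$ and a failure probability $\eta$. Put $N=\lceil2(2n)^{1024k}\ln(1/\eta)\rceil$, and record $0$ as a candidate.

**For** $R=2^{1-i}\bar R$, $i=0,\dots,b$, set

$$\delta=\frac{\Lambda R}{16\sqrt k},\qquad \mu=\frac{\Lambda R}{4\sqrt k}+\frac{\sigma R^2}{16n},\qquad \beta=\Lambda R+\mu,\qquad \zeta=\frac{\mu}{40(\Lambda+6\sigma R)},$$

and repeat the following $N$ times.

1. **Sample.** Draw $\xi\sim\mathcal N(0,I)$. Form the cell (2.1) with $Z=\tau T[\xi]$ and $\tau=R/(64\sqrt{2k\ln 2n})$.
2. **Coarse step.** For each $a$ in an $\frac R{8n}$-net of $[-R,R]$, minimise $F^{\rm c}_a$ over $\mathcal C$ to accuracy $\epsilon$. Lift the result and record it.
3. **Fine step (optional).** For each $a$ in a $\frac{\mu\zeta}{16\beta}$-net of the ball of radius $R$ in $\mathbb R^{k+1}$, minimise $F^{\rm f}_a$ over $\mathcal C$ to accuracy $\mu\zeta^2/16$. Polish the result and record it.

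**Output** the candidate $\hat s$ with the least value of $m_3$.

---

Each subroutine receives the operation budget established for it in Appendix B. It is abandoned if it produces no point within that budget.

**Theorem 2** *Let $g$, $H$, $T\neq0$ and $\sigma>0$ be arbitrary. Let $1\le k\le n-2$ be an integer, $\epsilon>0$ and $0<\eta\le\frac12$. Fix a global minimiser $s_*$ and put $r=\|s_*\|$.*

*(a) Without the fine step, GCO uses $n^{O(k)}b^2\ln(1/\eta)$ operations. With probability at least $1-\eta$,*

$$m_3(\hat s)-m_*\le\frac{\Lambda r^3}{\sqrt k}+\epsilon.\tag{2.2}$$

*(b) With the fine step, GCO uses $(nb)^{O(k)}\ln(1/\eta)$ operations and retains the guarantee (2.2). If*

$$\lambda_{k+1}\big(\nabla^2m_3(s_*)\big)\ge\frac{\Lambda r}{\sqrt k}+\frac{\sigma r^2}{n},\tag{2.3}$$

*then $m_3(\hat s)-m_*\le\epsilon$ with probability at least $1-\eta$.*

*All implied constants are absolute.*

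The proof is in Appendix B. For $k>n-2$, Fact A3 applied to $m_3$ on the ball of radius $\bar R$ already gives accuracy $\epsilon$ within these costs.

Condition (2.3) concerns one point only. It permits other local or global minimisers, and a Hessian at $s_*$ with a kernel of dimension $k$.

**Remark on Nonconvex Sub-problems:** Suppose that $\chi:=-\lambda_{1}(H)>0$, as in (1.2). With $\epsilon=\chi^2/(4\sigma\sqrt k)$, the bound (2.2) gives

$$m_3(\hat s)-m_*\le\big(m_3(0)-m_*\big)\frac{\hat C}{\sqrt k},\qquad \hat C=2+\frac{864\,\Lambda^4}{\sigma^2\chi^2}.\tag{2.4}$$

Thus, for bounded $\hat C$, the last factor in (1.2) can be replaced by any prescribed positive constant at polynomial cost. The derivation is in Appendix C.

### 2.2. Upper and Lower Bounds

**Lower models:** For $\rho\in\mathbb R$, define

$$L_\rho(s)=m_3(s)-\tfrac\sigma4\big(\|s\|^2-\rho\big)^2,\qquad M_\rho(s)=L_\rho(s)+\tfrac\sigma4\big(\|s\|^2-\rho\big)_+^2 .$$

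The function $L_\rho$ is a cubic polynomial with Hessian $H+T[s]+\sigma\rho I$, and the term added to it is convex and continuously differentiable. Also, $M_\rho\le m_3$, with equality when $\|s\|^2\ge\rho$.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H+Z$, with orthonormal eigenvectors $w_1,\dots,w_n$. Put $U=[w_1,\dots,w_{k+1}]$ and

$$\sigma\rho_{\rm c}=-\delta-\min\{\lambda_1+\Lambda R,\ \lambda_2\},\qquad \sigma\rho_{\rm f}=\tfrac\mu2-\min\{\lambda_1+\beta,\ \lambda_{k+2}\}.$$

The objectives in Algorithm 1 are

$$F^{\rm c}_a(s)=M_{\rho_{\rm c}}(s)+\delta\|s\|^2+\tfrac{\Lambda R}2(w_1^Ts-a)^2,\qquad F^{\rm f}_a(s)=M_{\rho_{\rm f}}(s)+\tfrac\beta2\|U^Ts-a\|^2 .$$

**Lifting:** This turns a value of the lower model into an upper bound on $m_*$. A point $x\in\mathcal C$ with $\|x\|^2\ge\rho_{\rm c}$ is left unchanged. Otherwise, choose a unit vector $w$:

- if $\lambda_2\le\lambda_1+\Lambda R$, take $w\in\operatorname{span}\{w_1,w_2\}$ orthogonal to $x$;
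- if $\lambda_2>\lambda_1+\Lambda R$, take $w=w_1$.

The line $x+\mathbb Rw$ meets the sphere $\|s\|^2=\rho_{\rm c}$ twice. Return the intersection with the lower value of $m_3$.

**Polishing:** Given $x$, let $B=\nabla^2m_3(x)$ have orthonormal eigenvectors $v_1,\dots,v_n$. Abandon the step if $\lambda_{k+1}(B)<\mu/2$. Otherwise, put

$$V=[v_1,\dots,v_k],\qquad B^\dagger=\sum_{i>k}\frac{v_iv_i^T}{\lambda_i(B)},\qquad \Phi_y(d)=Vy-B^\dagger\big(\nabla m_3(x+d)-Bd\big).$$

Define polynomial maps of $y\in\mathbb R^k$ by $d^{(0)}=0$ and $d^{(j+1)}(y)=\Phi_y(d^{(j)}(y))$. Let $\hat d$ consist of the terms of $d^{(b)}$ of degree at most $b$. Minimise $p(y)=m_3(x+\hat d(y))$ over $\|y\|\le\zeta$ to accuracy $\epsilon/2$, and return $x+\hat d(y)$. This is a truncated Lyapunov–Schmidt reduction to $k$ variables.

### 2.3. Illustrations and Limits

Let $\kappa$ be a known number with $\Lambda\le\kappa\|T\|$.

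**Diagonal tensors:** If $T$ is diagonal in some orthonormal basis, we can take $\kappa=1$. For diagonal entries $\pm1$, we have $\Lambda=1$ and $\|T\|_F=\sqrt n$. The matrix $H$ may be dense and indefinite.

**Sparse tensors:** Suppose every slice $T_i=T[e_i]$ has at most $d$ nonzero entries. Then so does every fibre, and Cauchy–Schwarz gives

$$\|T[u]\|_F^2\le d\sum_iu_i^2\|T_i\|_F^2\le d^2\|T\|^2\|u\|^2.$$

So we can take $\kappa=d$, whatever the dimension.

**Dominant tensors:** When $T$ dominates $H$, condition (2.3) is automatic for some $k=O(\kappa^2)$.

**Corollary 3** *Suppose that $\Lambda\le\kappa\|T\|$ with $\kappa$ known, and that $\sigma\|H\|\le\|T\|^2/5000$. For every $g$, a point with $m_3(\hat s)\le m_*+\epsilon$ can be found with probability at least $1-\eta$ in $(nb)^{O(\kappa^2)}\ln(1/\eta)$ operations. The same cost suffices to compute $\|T\|$ to relative error $2^{-b}$.*

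The next result limits further improvement. It rests on Nesterov's reduction [18] and on the hardness theorem in [2].

**Theorem 4** *Consider sub-problems with $g=0$, $H=0$ and $\sigma=1$.*

*(a) Suppose that, for some fixed $\alpha\in(0,2)$, accuracy $\epsilon\le\frac12$ can be reached at cost $(n/\epsilon)^{O(\kappa^{2-\alpha})}$ for tensors with entries in $\{0,1\}$. Then the clique number of a graph on $\nu$ vertices can be computed at cost $2^{o(\nu)}$.*

*(b) Suppose that (2.2), with $k=10^4$ and with $\|T\|$ in place of $\Lambda$, can be achieved in polynomial time. Then the $2\to4$ norm of a matrix can be approximated within a factor $2$ in polynomial time.*

*For randomised algorithms in the Turing model, either conclusion contradicts the randomised Exponential Time Hypothesis, by [13] and [2] respectively.*

## 3. Extensions and Conclusion

GCO bounds the gap to the global minimum for every AR3 sub-problem. Under (2.3), and for fixed $k$, it closes the gap at a cost polynomial in $n$ and $\log(1/\epsilon)$. Any monotone local solver, including SQO, can be started from $\hat s$. This preserves our bounds and adds that solver's own criticality guarantee.

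The guarantee (2.2) is informative only when $k$ is at least of order $\Lambda^2/\|T\|^2$. This ratio can be of order $n$, as for dense Gaussian tensors, and then GCO gives no saving over exhaustive methods. We have not optimised the constants and report no experiments. We do not know whether the method can be derandomised, or whether $n^{O(k)}$ can be reduced to $2^{O(k)}\mathrm{poly}(n)$.

## Appendix A. Complexity Tools and Optimality Conditions

**Fact A1** ([22, Theorem 4.1.1]). For symmetric $n\times n$ matrices $A_i$ and independent standard Gaussians $\xi_i$,

$$\mathbb E\Big\|\sum_i\xi_iA_i\Big\|\le\Big(2\ln(2n)\,\Big\|\sum_iA_i^2\Big\|\Big)^{1/2}.$$

**Fact A2** ([6, Theorem 2.4]). Let a compact convex set $\mathcal C\subset\mathbb R^n$ lie in a given ball of radius $R$ and contain some ball of radius $R_0$. Let $F$ be convex and continuous on $\mathcal C$, with values in an interval of length $W$. The ellipsoid method minimises $F$ over $\mathcal C$ to accuracy $\epsilon'$ in $O\big(n^2\ln[(2+W/\epsilon')R/R_0]\big)$ steps. Each step uses a separation query, at most one subgradient query, and $O(n^2)$ operations.

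**Fact A3.** Let $p$ be a polynomial in $k$ variables, of degree at most $D$ with $D\ge2$, that is $L$-Lipschitz on the ball $\|y\|\le\zeta$. Then $p$ can be minimised over this ball to accuracy $\epsilon'$ in $(kD)^{O(k)}\ln(2+L\zeta/\epsilon')$ operations.

Indeed, feasibility of $q$ polynomial inequalities of degree at most $D$ in $k$ variables can be decided in $(qD)^{O(k)}$ operations [20, Theorem 1.1]. Bisection gives an attainable level within $\epsilon'/2$ of the minimum. Bisection on the coordinates then gives a box of diameter $\epsilon'/(2L)$ that meets the corresponding sublevel set in the ball. Project the centre of this box onto the ball.

**Proof of Theorem 1.** The cubic $L_{r^2}$ has zero gradient and Hessian $G$ at $s_*$, so its Taylor expansion gives (1.3). Since $\nabla^2m_3(s_*)=G+2\sigma s_*s_*^T\succeq0$, the form $G$ is nonnegative on $s_*^\perp$. Hence $\lambda_2(G)\ge0$.

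For a unit vector $u$ with $u^Ts_*\ne0$, take $v=-2(u^Ts_*)u$ in (1.3). The last term vanishes, so $G[u]^2\ge-\frac13\|T\|\|v\|\ge-\frac23\Lambda r$. Continuity extends this to all unit vectors. $\square$

## Appendix B. Proof of Theorem 2

**Choice of scale.** By the definition of $\bar R$,

$$\|g\|t+\tfrac12\|H\|t^2+\tfrac16\Lambda t^3\le\tfrac\sigma{12}\big(\bar R^3t+\bar R^2t^2+\bar Rt^3\big)\qquad(t\ge0).$$

For $t>\bar R$, the right side is less than $\sigma t^4/4$. Therefore $r\le\bar R$ and $m_3(0)-m_*\le\sigma\bar R^3r/4$. The same coefficient bounds give

$$\|\nabla m_3(s)\|\le10\sigma\bar R^3\qquad\text{for }\|s\|\le2\bar R.\tag{B.1}$$

If $r\le2^{2-b}\bar R$, the candidate $0$ is already within $\epsilon$ of $m_*$. Otherwise, one of the scales in Algorithm 1 satisfies

$$R/4<r\le R/2.\tag{B.2}$$

Fix this scale, and call a sample *good* if $\|T[s_*]-Z\|\le\delta/2$.

**Lemma 5** *With probability at least $1-\eta$, some sample at this scale is good.*

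*Proof.* By symmetry of $T$, we have $u^T\big(\sum_iT_i^2\big)u=\|T[u]\|_F^2$. Hence $\|\sum_iT_i^2\|=\Lambda^2$. By Fact A1 and Markov's inequality, the symmetric set

$$S=\{y:\ \|T[y]\|\le2\Lambda\sqrt{2\ln2n}\}$$

has Gaussian measure at least $\frac12$. For any vector $v$, a change of variables and the symmetry of $S$ give

$$\mathbb P(\xi\in v+S)=e^{-\|v\|^2/2}\,\mathbb E\big[\mathbf 1_S(\xi)\cosh(v^T\xi)\big]\ge\tfrac12e^{-\|v\|^2/2}.$$

Take $v=s_*/\tau$. By (B.2), $\|v\|^2/2\le1024k\ln2n$. On the event $\xi\in v+S$,

$$\|Z-T[s_*]\|=\tau\|T[\xi-v]\|\le2\tau\Lambda\sqrt{2\ln2n}=\delta/2.$$

Each sample is therefore good with probability at least $\frac12(2n)^{-1024k}$. The claim follows from independence and the choice of $N$. $\square$

Fix a good sample. The cell $\mathcal C$ contains the ball of radius $\delta/(2\Lambda)=R/(32\sqrt k)$ about $s_*$. Weyl's inequality gives

$$\lambda_i+\sigma r^2\ge\lambda_i(G)-\delta\qquad(1\le i\le n).\tag{B.3}$$

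**Lemma 6** *The function $F^{\rm c}_a$ is convex on $\mathcal C$, and $\rho_{\rm c}\le r^2$. The lift $x'$ of any $x\in\mathcal C$ satisfies $m_3(x')\le M_{\rho_{\rm c}}(x)$.*

*Proof.* Write $\rho=\rho_{\rm c}$ and

$$\gamma=\min\{\lambda_1+\Lambda R,\lambda_2\}=\lambda_1\big(H+Z+\Lambda R\,w_1w_1^T\big).$$

Remove the convex term $\frac\sigma4(\|s\|^2-\rho)_+^2$ from $F^{\rm c}_a$. At $s\in\mathcal C$, the Hessian of what remains is

$$H+T[s]+\Lambda R\,w_1w_1^T+(\sigma\rho+2\delta)I\succeq(\gamma-\delta+\sigma\rho+2\delta)I=0.$$

This proves convexity. Theorem 1 and (B.3) give $\gamma+\sigma r^2\ge-\delta$, which says that $\rho\le r^2$.

If $\|x\|^2\ge\rho$, then $x'=x$ and $m_3(x)=M_\rho(x)$. Otherwise $M_\rho(x)=L_\rho(x)$, and the two intersections are $x+t_\pm w$ with $t_-<0<t_+$. They satisfy $|t_\pm|\le2\sqrt\rho\le R$.

Let $t$ be the random variable on $\{t_-,t_+\}$ with mean zero. Since $m_3=L_\rho$ on the sphere $\|s\|^2=\rho$,

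$$m_3(x')\le\mathbb E\,L_\rho(x+tw)=L_\rho(x)+\tfrac c2\,\mathbb Et^2+\tfrac16T[w]^3\,\mathbb Et^3,$$

where $c=(H+T[x]+\sigma\rho I)[w]^2$.

- If $\lambda_2\le\lambda_1+\Lambda R$, then $c\le\lambda_2+\delta+\sigma\rho=0$. Also $w\perp x$, so $t_-=-t_+$ and $\mathbb Et^3=0$.
- If $\lambda_2>\lambda_1+\Lambda R$, then $c\le\lambda_1+\delta+\sigma\rho=-\Lambda R$, while $|T[w]^3\,\mathbb Et^3|\le\Lambda R\,\mathbb Et^2$.

In both cases $m_3(x')\le L_\rho(x)$. $\square$

**Accuracy in part (a).** Take the grid point with $|w_1^Ts_*-a|\le R/(8n)$, and let $x$ be the point computed for it. Since $\rho_{\rm c}\le r^2$, we have $M_{\rho_{\rm c}}(s_*)=m_*$. Lemma 6 and $R\le4r$ give

$$m_3(x')\le F^{\rm c}_a(x)\le F^{\rm c}_a(s_*)+\epsilon\le m_*+\frac{\Lambda r^3}{4\sqrt k}+\frac{\Lambda r^3}{2n^2}+\epsilon.$$

As $k\le n$, this proves (2.2).

For part (b), assume (2.3). By (B.2), $\lambda_{k+1}(\nabla^2m_3(s_*))\ge\mu$. We also record the following consequences of the parameter choices, valid at every scale:

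$$\delta\le\frac\mu4,\qquad \frac\beta\mu\le5\sqrt k,\qquad \frac R{3840\,n}\le\zeta\le\frac R{160}.\tag{B.4}$$

**Lemma 7** *The function $F^{\rm f}_a$ is $\frac\mu4$-strongly convex on $\mathcal C$. For some grid point $a$, the computed point $x$ satisfies $\|x-s_*\|\le\zeta$.*

*Proof.* Let $\gamma=\min\{\lambda_1+\beta,\lambda_{k+2}\}=\lambda_1(H+Z+\beta UU^T)$. As in Lemma 6, the modulus of convexity on $\mathcal C$ is at least

$$\gamma-\delta+\sigma\rho_{\rm f}=\tfrac\mu2-\delta\ge\tfrac\mu4.$$

The matrix $\nabla^2m_3(s_*)$ is a positive semidefinite rank-one update of $G$, so interlacing gives $\lambda_{k+2}(G)\ge\mu$. Theorem 1 gives $\lambda_1(G)+\beta\ge\mu$. By (B.3), $\gamma+\sigma r^2\ge\mu-\delta$, and hence $\rho_{\rm f}<r^2$.

It follows that $M_{\rho_{\rm f}}=m_3$ near $s_*$, so $\nabla F^{\rm f}_a(s_*)=\beta U(U^Ts_*-a)$. For the grid point nearest to $U^Ts_*$, this gradient has norm at most $\mu\zeta/16$. With $e=\|x-s_*\|$, strong convexity yields

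$$\frac\mu8e^2-\frac{\mu\zeta}{16}e\le F^{\rm f}_a(x)-F^{\rm f}_a(s_*)\le\frac{\mu\zeta^2}{16}.$$

Thus $(e-\zeta)(2e+\zeta)\le0$, and $e\le\zeta$. $\square$

**Lemma 8** *If $\|x-s_*\|\le\zeta$, polishing returns a point of value at most $m_*+\epsilon$ in $(nb)^{O(k)}$ operations.*

*Proof.* Extend all polynomials to complex arguments, using Hermitian norms. A real matrix has the same operator norm over $\mathbb C$. Applying this to the unfolding gives $\|T[d]\|\le\Lambda\|d\|$ for complex $d$. Consequently,

$$\nabla^2m_3(s)=H+T[s]+\sigma(s^Ts)I+2\sigma ss^T$$

is $K$-Lipschitz on the complex ball of radius $R$, where $K=\Lambda+6\sigma R$.

Since $K\zeta=\mu/40$, we get $\lambda_{k+1}(B)\ge\mu/2$. The step is therefore carried out, and $\|B^\dagger\|\le2/\mu$.

*Contraction.* Put $d_*=s_*-x$ and $y_*=V^Td_*$. Both have norm at most $\zeta$. From $\nabla m_3(s_*)=0$ and $B^\dagger B=I-VV^T$, we obtain $\Phi_{y_*}(d_*)=d_*$.

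For complex $d$ with $\|d\|\le10\zeta$, we have $\|x+d\|\le R/2+11\zeta\le R$. The Jacobian of $\Phi_y$ at $d$ is $-B^\dagger(\nabla^2m_3(x+d)-B)$, and its norm is at most $20K\zeta/\mu=\frac12$. Hence

$$\|\Phi_y(d)-d_*\|\le\|y-y_*\|+\tfrac12\|d-d_*\|.$$

For complex $y$ with $\|y\|\le2\zeta$, the right side is at most $8.5\zeta$. So $\Phi_y$ maps the ball $\|d\|\le10\zeta$ into itself. By induction,

$$\sup_{\|y\|\le2\zeta}\|d^{(b)}(y)\|\le10\zeta,\qquad \|d^{(b)}(y_*)-d_*\|\le2^{-b}\zeta.$$

*Truncation.* Let $P_q$ be the homogeneous part of $d^{(b)}$ of degree $q$. Cauchy's estimate for $t\mapsto d^{(b)}(ty)$ gives

$$\|P_q(y)\|\le10\zeta\Big(\frac{\|y\|}{2\zeta}\Big)^q.\tag{B.5}$$

Summing over $q>b$ shows that $\|\hat d(y_*)-d_*\|\le11\zeta2^{-b}$.

For $\|y\|\le\zeta$, (B.5) also gives $\|\hat d(y)\|\le20\zeta$, so $\|x+\hat d(y)\|\le R\le2\bar R$. By (B.1) and $\zeta\le\bar R/80$,

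$$p(y_*)-m_*\le110\,\sigma\bar R^3\zeta\,2^{-b}\le\epsilon/2.$$

The returned point therefore has value at most $m_*+\epsilon$.

*Cost.* Discarding terms of degree above $b$ commutes with sums and products. So $\hat d$ is computed by $b$ iterations on vectors of polynomials with at most $(b+1)^k$ coefficients each.

By (B.5), $\|\hat d\|\le40\zeta$ on the complex ball of radius $3\zeta/2$. Cauchy's estimate then shows that $\hat d$ is $80$-Lipschitz on the ball of radius $\zeta$. Thus $p$ has degree at most $4b$ and is $800\sigma\bar R^3$-Lipschitz on the real ball. By Fact A3, minimising it costs $(kb)^{O(k)}$. $\square$

Lemmas 5, 7 and 8 prove the accuracy claim in part (b).

**Total cost.** There are $b+1$ scales, with $n^{O(k)}\ln(1/\eta)$ samples at each. The coarse grid has $O(n)$ points. By (B.4), the fine grid has $n^{O(k)}$ points.

For the cells and objectives used above, Fact A2 applies with $R/R_0=32\sqrt k$ and $W=O(\sigma\bar R^4)$. The bound on $W$ follows from (B.1), from $\beta=O(\sigma\bar R^2)$, and from $0\le m_3-M_\rho\le\sigma r^4/4$ for $\rho\le r^2$. Both requested accuracies are at least $\sigma\bar R^42^{-4b}n^{-O(1)}$.

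A separating hyperplane for $\mathcal C$ comes from the ball constraint or from an extreme eigenvector of $T[s]-Z$. Each convex program therefore needs $n^{O(1)}b$ operations. We give every convex program this budget, and every polishing step the budget of Lemma 8. Multiplying the counts proves both cost bounds. $\square$

## Appendix C. Contraction Factor and Hardness Reductions

**Proof of (2.4).** Put $\Delta=m_3(0)-m_*$, and let $u$ be a unit eigenvector of $H$ for $-\chi$. Averaging $m_3$ over the two points $\pm\sqrt{\chi/\sigma}\,u$ shows that $\Delta\ge\chi^2/(4\sigma)$. In particular, $s_*\ne0$ and $\epsilon\le\Delta/\sqrt k$.

Taking $v=-s_*$ in (1.3) and using the bound on $\lambda_1(G)$ gives

$$\Delta\ge\tfrac\sigma4r^4-\tfrac12\Lambda r^3.$$

If $\sigma r\ge6\Lambda$, this yields $\Lambda r^3\le\Delta$. Otherwise,

$$\Lambda r^3\le\frac{216\Lambda^4}{\sigma^3}\le\frac{864\Lambda^4}{\sigma^2\chi^2}\,\Delta.$$

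Substituting in (2.2) proves (2.4). $\square$

**Proof of Corollary 3.** Let $u$ be a unit vector with $T[u]^3=\|T\|$, and put $B_*=\nabla^2m_3(s_*)$. For all real $t$,

$$0\le m_3(s_*+tu)-m_*=t^2\Big(\tfrac12B_*[u]^2+\big(\tfrac16\|T\|+\sigma s_*^Tu\big)t+\tfrac\sigma4t^2\Big).$$

The quadratic factor has nonpositive discriminant, and $B_*[u]^2\le\|H\|+\|T\|r+3\sigma r^2$. With $z=\sigma r/\|T\|$, this gives

$$\big(\tfrac16-z\big)_+^2\le\tfrac12\big(\tfrac1{5000}+z+3z^2\big).$$

For $z\le1/40$, the left side exceeds $0.02$ and the right side is below $0.014$. Hence $\|T\|<40\sigma r$, and so $\|H\|\le\sigma r^2/3$.

Take $k=\lceil(240\kappa)^2\rceil$. If $k>n-2$, use Fact A3 directly. Otherwise, note that $\Lambda r/\sqrt k\le\sigma r^2/6$. Since $\|T[s_*]\|_F\le\Lambda r$, we have $\lambda_{k+1}(T[s_*])\ge-\Lambda r/\sqrt k$. Using $n\ge3$,

$$\lambda_{k+1}(B_*)\ge\sigma r^2-\|H\|-\frac{\Lambda r}{\sqrt k}\ge\frac{\sigma r^2}2\ge\frac{\Lambda r}{\sqrt k}+\frac{\sigma r^2}n.$$

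So Theorem 2(b) applies.

For the last claim, take $f_0=0$, $g=0$, $H=0$ and $\sigma=1$. Minimising along rays gives

$$r=\|T\|/2,\qquad m_*=-\|T\|^4/192.\tag{C.1}$$

Here $\bar R=2\Lambda\le2\sqrt n\|T\|$, so relative accuracy needs only $O(\log n)$ extra bits. $\square$

**Proof of Theorem 4.** For a vector $Q$ of quadratic forms, consider

$$m_3(x,y)=y^TQ(x)+\tfrac14\big(\|x\|^2+\|y\|^2\big)^2,\qquad q=\max_{\|u\|=1}\|Q(u)\|^2.$$

The maximum of $\|y\|\|x\|^2$ on the unit sphere is $2/(3\sqrt3)$. Hence $\|T\|^2=16q/3$, and (C.1) gives $m_*=-4q^2/27$.

(a) Take a graph on $\nu$ vertices with clique number $\omega\ge2$. Let $Q$ have one component $x_ix_j$ for each edge, so that $n\le\nu^2$ and $T$ has entries in $\{0,1\}$. The Motzkin–Straus theorem [17] states that $q=\frac12(1-1/\omega)$. Therefore

$$\|T\|^2\ge\tfrac43,\qquad m_*=-\tfrac1{27}(1-1/\omega)^2.$$

Any two indices of a nonzero entry of $T$ determine the third. The slices thus have disjoint supports, each of size at most $2\nu$. This gives $\Lambda^2\le2\nu$, so we may take $\kappa^2=3\nu/2$.

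The possible values of $m_*$ are at least $1/(27\nu^2)$ apart, so accuracy $\epsilon=1/(60\nu^2)$ determines $\omega$. The assumed cost is then $2^{O(\nu^{1-\alpha/2}\log\nu)}=2^{o(\nu)}$.

(b) Given a nonzero matrix $A$ with rows $a_i^T$, scale it so that its largest entry has absolute value $1$. Put $Q_i(x)=(a_i^Tx)^2$, so that $q=\|A\|_{2\to4}^4\ge1$.

By (C.1), the assumed guarantee with $\epsilon=1/27$ has error at most

$$\frac{\|T\|^4}{800}+\frac1{27}\le0.24\,|m_*|+0.25\,|m_*|.$$

It therefore determines $|m_*|=\frac4{27}\|A\|_{2\to4}^8$ within a factor $2$, and hence also $\|A\|_{2\to4}$. $\square$
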